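# ON THE OPTIMAL RATE OF ASYMPTOTIC REGULARITY OF AN INERTIAL VISCOSITY ALGORITHM WITH MEIR-KEELER CONTRACTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity method for a nonexpansive mapping $U$ attains the residual $\|x_n-Ux_n\|=O(1/n)$ when the viscosity mapping $f$ is a Banach contraction. We determine what becomes of this rate for Meir-Keeler contractions in the averaged inertial algorithm of Jolaoso, Khamsi, Mewomo and Okeke. On a convex set, such an $f$ shortens every distance $t$ by at least $\psi(t)$ for some convex gauge $\psi$, and the answer is $R(n)=n^{-1/2}\psi^{-1}(n^{-1/2})$. On a bounded convex subset of any normed space, with constant inertia $\theta$ and limiting relaxation $\beta>0$ satisfying $(1+\theta)\beta<1$, an on-line choice of the viscosity parameters that does not use $\psi$ gives the residual $O(R(n))$. Conversely, if $\psi'(0)=0$ and $\mu<1$, there is a single monotone inclusion in a Hilbert space on which all parameter sequences with $\beta_n\theta_n\le\mu$ leave a residual of order at least $R(n)$ for infinitely many $n$. For gauges of order $t^{1+p}$, $p>0$, the optimal exponent is $(p+2)/(2p+2)$.

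**Key Words and Phrases**: Asymptotic regularity, viscosity approximation, Meir-Keeler contraction, inertial term, monotone inclusion, optimal rate.

**2020 Mathematics Subject Classification**: 47H09, 47H10, 47J25, 47H05, 65K15.

## 1. Introduction

Let $H$ be a real Hilbert space, let $S:H\to H$ be $\nu$-inverse strongly monotone and let $T:H\to2^H$ be maximal monotone. For $\lambda\in(0,2\nu]$, the solution set $\Gamma$ of the inclusion

$$0\in(S+T)x \tag{1.1}$$

is the fixed point set of the nonexpansive mapping $U=(I+\lambda T)^{-1}(I-\lambda S)$. The progress of an iterative method for (1.1) is usually measured by the residual $\|x_n-Ux_n\|$, which can be computed without knowing a solution.

The Krasnosel'skii-Mann iteration with constant relaxation has residual $O(n^{-1/2})$ on bounded convex sets in every normed space. This was shown by Baillon and Bruck [2] and extended to variable relaxations by Cominetti, Soto and Vaisman [5]. To obtain strong convergence to a selected solution, Moudafi [15] introduced the viscosity method, which is commonly written as

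$$x_{n+1}=(1-\delta_n)Ux_n+\delta_nf(x_n), \tag{1.2}$$

where $f$ is a Banach contraction. Sabach and Shtern [17] proved that suitable $\delta_n$ give (1.2) the residual $O(1/n)$. For constant $f$ the best constant in Hilbert spaces is due to Lieder [13], and no deterministic method improves the order [16]. Further estimates for Banach contractions appear in [4, 8].

Suzuki [18] extended the convergence theory of viscosity methods to Meir-Keeler contractions, and Kohlenbach and Pinto [12] made his reduction to Halpern's iteration quantitative. Later, Jolaoso, Khamsi, Mewomo and Okeke [11] combined a Meir-Keeler contraction $f$ with averaging and inertia:

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nx_n+\beta_nUw_n+\delta_nf(x_n),\quad n\ge1,\end{cases} \tag{1.3}$$

where $\alpha_n+\beta_n+\delta_n=1$. They assume $\sup\theta_n<1$ and

(C1) $\theta_n\|x_n-x_{n-1}\|/\delta_n\to0$; (C2) $\liminf\alpha_n\beta_n>0$; (C3) $\delta_n\to0$ and $\sum\delta_n=\infty$.

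They present the inertial term as a means of acceleration, and they observe in [11, Remark 3.3] that $\delta_n$, as well as $\theta_n$, may be constructed while the algorithm runs. No rate is given. This suggests the following question.

*How much speed does (1.3) lose when a Banach contraction is replaced by a Meir-Keeler contraction, and can inertia or an on-line choice of $\delta_n$ recover the loss?*

In this paper, we answer the question for every modulus of contraction. A Meir-Keeler contraction on a convex set satisfies

$$\|f(x)-f(y)\|\le\|x-y\|-\psi(\|x-y\|) \tag{1.4}$$

for a convex gauge $\psi$ (Definition 2.1). Thus it is weakly contractive in the sense of [1]. Put

$$R(u)=\frac1{\sqrt u}\,\psi^{-1}\Big(\frac1{\sqrt u}\Big),\qquad u>0. \tag{1.5}$$

We show that (1.3) attains the residual $O(R(n))$ on bounded convex sets in normed spaces, for constant inertia in an explicit range and without assuming (C1). The parameters $\delta_n$ may be prescribed (Theorem 3.1) or produced by a rule that does not know $\psi$ (Theorem 3.2). If $\psi'(0)=0$, no parameters with $\sup\beta_n\theta_n<1$ improve this order over the class (1.4) (Theorem 3.3). If $\psi'(0)>0$, then $f$ is a Banach contraction and $R(n)$ has the known optimal order $1/n$. To our knowledge, no sharp rate was available for any gauge with $\psi'(0)=0$.

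The averaging in (C2) is essential. For gauges of order $t^{1+p}$ our rate is $n^{-(p+2)/(2p+2)}$, whereas (1.2) cannot improve on $n^{-1/(1+p)}$ for general nonexpansive $U$ (Proposition 3.4). The reason is that $f$ may be almost isometric at the scale of one step. We therefore let it act on iterates about $\sqrt n$ steps apart, and use averaging to pass from that distance back to a single step. This last passage is a localized form of the random walk comparison in [2, 5]. Our lower bound builds on the use of slow rotations in [6, 9]. On-line anchoring parameters for Halpern's iteration were studied in [7, 10].

## 2. Preliminaries

A self-mapping $f$ of a subset $C$ of a normed space is a *Meir-Keeler contraction* if for each $\varepsilon>0$ there is $\eta>0$ such that $\|x-y\|<\varepsilon+\eta$ implies $\|f(x)-f(y)\|<\varepsilon$. If $C$ is complete and nonempty, then $f$ has exactly one fixed point [14].

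**Definition 2.1.** A *gauge* is a convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ and $0<\psi(t)\le t/2$ for $t>0$. We say that $f$ *has gauge* $\psi$ if (1.4) holds for all $x,y$ in its domain.

The bound $t/2$ is a normalization. A gauge is an increasing, $\frac12$-Lipschitz bijection of $[0,\infty)$, and both $\psi(t)/t$ and $t-\psi(t)$ are nondecreasing. Hence $R$ is a decreasing bijection of $(0,\infty)$, and

$$uR(u)\text{ is nondecreasing},\qquad uR(u)\ge2,\qquad \lim_{u\to\infty}\sqrt u\,R(u)=0. \tag{2.1}$$

**Lemma 2.2.** *A self-mapping of a convex subset of a normed space is a Meir-Keeler contraction if and only if it has a gauge.*

*Proof.* Let $f$ be a Meir-Keeler contraction. Suzuki [18] proved that for each $s>0$ there is $r<1$ such that $\|f(x)-f(y)\|\le r\|x-y\|$ whenever $\|x-y\|\ge s$. Let $r(s)$ be the least such $r\ge0$. Then $1-r(s)$ is positive and nondecreasing, and $\psi(t)=\frac12\int_0^t(1-r(s))\,ds$ is a gauge of $f$. The converse holds because $t-\psi(t)$ is continuous, nondecreasing and less than $t$ for $t>0$. ∎

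**Lemma 2.3.** [19] *Suppose $a_n\ge0$ and $a_{n+1}\le(1-s_n)a_n+s_ne_n$, where $s_n\in[0,1]$, $\sum s_n=\infty$ and $\limsup e_n\le0$. Then $a_n\to0$.*

The next lemma is a maximum principle for a discrete heat inequality.

**Lemma 2.4.** *Let $\gamma\in(0,\frac14]$. Suppose that the numbers $Y_n(k)$, $n\ge1$, $k\ge0$, satisfy $0\le Y_{n+1}(k)\le Y_n(k)\le kY_n(1)$ and*

$$Y_{n+2}(k)\le\gamma Y_n(k+1)+(1-2\gamma)Y_n(k)+\gamma Y_n(k-1),\qquad k\ge1. \tag{2.2}$$

*Then, for all integers $n,m\ge1$ and $l\ge0$,*

$$Y_{n+2l}(1)\le\frac{Y_n(m)}m+\frac\pi2e^{-2\gamma l/m^2}Y_n(1).$$

*Proof.* Put $\Lambda=1-4\gamma\sin^2\frac\pi{4m}$, so that $0\le\Lambda\le1-2\gamma/m^2$. We claim that

$$Y_{n+2l}(k)\le\frac kmY_n(m)+\Lambda^lY_n(1)\,m\sin\frac{\pi k}{2m},\qquad0\le k\le m.$$

For $l=0$ this follows from $k\le m\sin\frac{\pi k}{2m}$. For $k=0$ and $k=m$ it holds for every $l$, since $Y_{n+2l}(0)=0$ and $Y_{n+2l}(m)\le Y_n(m)$. The averaging operation on the right of (2.2) fixes the function $k\mapsto k$ and multiplies $k\mapsto\sin\frac{\pi k}{2m}$ by $\Lambda$. The claim follows by induction on $l$. Now take $k=1$. ∎

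The last lemma says that inertia cannot damp a slow rotation quickly.

**Lemma 2.5.** *Let $\mu\in[0,1)$, $c_0=(1-\mu)^3/32$ and $C_0=34/(1-\mu)^3$. Let $0<\varphi\le c_0$, $q=(1+\mathrm i\varphi)^{-1}$, $\beta_n\in[0,1]$, $\mu_n\in[0,\mu]$ and $d_n\in[0,c_0]$. Suppose that complex numbers $\zeta_n$ satisfy $\zeta_0=\zeta_1\ne0$ and*

$$\zeta_{n+1}=\zeta_n+\mu_nq(\zeta_n-\zeta_{n-1})-\big(\beta_n(1-q)+d_n\big)\zeta_n,\qquad n\ge1. \tag{2.3}$$

*Then, for every $n\ge1$,*

$$-C_0\Big(n\varphi^2+\sum_{j<n}d_j\Big)\le\log\Big|\frac{\zeta_n}{\zeta_1}\Big|\le C_0n\varphi^2.$$

*Proof.* Write $\varepsilon=1-\mu$ and $p_j=\zeta_j/\zeta_{j-1}-1$. Then $p_1=0$ and

$$p_{j+1}=\mu_j\frac{qp_j}{1+p_j}-\beta_j(1-q)-d_j.$$

We have $|q|\le1$ and $|1-q|\le\varphi$. If $|p_j|\le\varepsilon/2$, then

$$|p_{j+1}|\le(1-\varepsilon/2)|p_j|+\varphi+d_j\le\varepsilon/2.$$

By induction this holds for all $j$, and no $\zeta_j$ vanishes. Convexity of the square gives $|p_{j+1}|^2\le(1-\varepsilon/2)|p_j|^2+\frac2\varepsilon(\varphi+d_j)^2$. Summing, with $d=\sum_{j<n}d_j$, we obtain

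$$P:=\sum_{j\le n}|p_j|^2\le8\varepsilon^{-2}(n\varphi^2+c_0d).$$

Since $0\le\operatorname{Re}(1-q)\le\varphi^2$ and $|qp_j/(1+p_j)-p_j|\le2|p_j|(\varphi+|p_j|)$, we may write

$$\operatorname{Re}p_{j+1}=\mu_j\operatorname{Re}p_j-d_j+e_j,\qquad|e_j|\le2\varphi^2+3|p_j|^2.$$

Solving this recursion gives $\sum_{j\le n}\operatorname{Re}p_j=\sum_{j<n}\omega_j(e_j-d_j)$ with weights $\omega_j\in[1,1/\varepsilon]$. Also $\big|\log|1+p|-\operatorname{Re}p\big|\le|p|^2$ for $|p|\le\frac12$. Therefore

$$\Big|\log\Big|\frac{\zeta_n}{\zeta_1}\Big|+\sum_{j<n}\omega_jd_j\Big|\le\frac{2n\varphi^2+4P}\varepsilon\le C_0n\varphi^2+d.$$

Both bounds follow from $d\le\sum_{j<n}\omega_jd_j\le d/\varepsilon$. ∎

## 3. Main results

For the two upper bounds we use the following setting.

**(A)** $C$ is a nonempty convex subset of a real normed space, of diameter at most $M<\infty$. The mapping $U:C\to C$ is nonexpansive, $f:C\to C$ has gauge $\psi$, and $x_0=x_1\in C$. The constants $\theta\ge0$, $\kappa\in[0,1]$ and $0<\bar\delta<\beta$ satisfy $(1+\theta)(\beta+\bar\delta)<1$. In (1.3), $\{\delta_n\}\subset(0,\bar\delta]$ is nonincreasing, and

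$$\theta_n=\theta,\qquad\beta_n=\beta-\kappa\delta_n,\qquad\alpha_n=1-\beta_n-\delta_n.$$

Any $\theta\ge0$ and $\beta>0$ with $(1+\theta)\beta<1$ can be used by taking $\bar\delta$ small. The choice $\kappa=0$ keeps $\beta_n$ constant, and $\kappa=1$ keeps $\alpha_n$ constant. The choice $\kappa=\beta$, $\theta=0$ gives (1.2) for the averaged mapping $(1-\beta)I+\beta U$. Boundedness of $C$ is no restriction when $U$ has a fixed point; see the proof of Theorem 4.1.

We begin with prescribed parameters.

**Theorem 3.1.** *Assume (A). Suppose that $\{n\delta_n\}$ is nondecreasing and that $\delta_n\ge32R(n)$ for all large $n$. Then (1.3) is well defined and*

$$\|x_n-x_{n-1}\|+\|x_n-Ux_n\|=O(\delta_n).$$

*In particular, the choice $\delta_n=\min\{\bar\delta,32R(n)\}$ gives the rate $O(R(n))$.*

*Proof.* We argue in four steps, of which the first three use only (A). Put

$$\tau=\beta+\bar\delta,\qquad\sigma=(1+\theta)\tau,\qquad\gamma=\tau(1-\sigma).$$

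Then $0<\tau\le\sigma<1$ and $0<\gamma\le\frac14$.

**Step I:** We compare iterates that are $k$ steps apart. Define

$$v_n=\frac1\tau\Big(\beta_nUw_n+\delta_nf(x_n)+(\tau-\beta_n-\delta_n)x_n\Big).$$

This is a convex combination, and (1.3) becomes

$$x_{n+1}=(1-\tau)x_n+\tau v_n,\qquad w_{n+1}=(1-\sigma)x_n+\sigma v_n. \tag{3.1}$$

As $w_1=x_1$, all of $x_n,w_n,v_n$ lie in $C$. Let $b_n=\frac M\tau(\delta_n-\lim_j\delta_j)$, which is nonnegative and nonincreasing. For $n\ge1$ and $k\ge0$ set

$$z_n(k)=\max\{\|x_{n+k}-x_n\|,\|w_{n+k}-w_n\|\},\qquad h_n(k)=\sum_{j=n}^{n+k-1}b_j,$$

$$Y_n(k)=z_n(k)+h_n(k),\qquad D_n=Y_n(1).$$

For fixed $x_n$ and $w_n$, the point $v_n$ is an affine function of $\delta_n$ with slope $\frac1\tau\big(f(x_n)-\kappa Uw_n-(1-\kappa)x_n\big)$, whose norm is at most $M/\tau$. Using (1.4) and the monotonicity of $t-\psi(t)$, we get

$$\|v_{n+k}-v_n\|\le z_n(k)-\frac{\delta_n}\tau\psi(z_n(k))+b_n-b_{n+k}. \tag{3.2}$$

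Since $b_n-b_{n+k}=h_n(k)-h_{n+1}(k)\ge0$, it follows from (3.1) and (3.2) that

$$Y_{n+1}(k)\le Y_n(k)-\delta_n\psi(z_n(k)). \tag{3.3}$$

In particular $Y_n(k)$ is nonincreasing in $n$. By the triangle inequality,

$$Y_n(k)\le D_n+\dots+D_{n+k-1}\le kD_n. \tag{3.4}$$

**Step II:** We show that $Y_n(k)$ satisfies (2.2). Two applications of (3.1) give

$$\begin{aligned}x_{n+2}&=\tau v_{n+1}+(1-\tau)\tau v_n+(1-\tau)^2x_n,\\ w_{n+2}&=\sigma v_{n+1}+(1-\sigma)\tau v_n+(1-\sigma)(1-\tau)x_n.\end{aligned}$$

In both lines the coefficients of $v_{n+1}$ and $v_n$ are at least $\gamma$. Hence, for $u=x$ and for $u=w$, there are $c_1,c_2,c_3\ge0$ with sum $1-2\gamma$ such that

$$\begin{aligned}u_{n+k+2}-u_{n+2}={}&\gamma(v_{n+k+1}-v_n)+\gamma(v_{n+k}-v_{n+1})\\&+c_1(v_{n+k+1}-v_{n+1})+c_2(v_{n+k}-v_n)+c_3(x_{n+k}-x_n).\end{aligned}$$

The first two differences have been paired crosswise, so that their lags are $k+1$ and $k-1$. By (3.2), $\|v_{j+l}-v_j\|\le Y_j(l)-h_{j+1}(l)$ for all $j\ge1$ and $l\ge0$. Both $Y_j(l)$ and $h_j(l)$ are nonincreasing in $j$. So for $k\ge1$,

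$$\begin{aligned}z_{n+2}(k)\le{}&\gamma\big[Y_n(k+1)-h_{n+1}(k+1)\big]+\gamma\big[Y_n(k-1)-h_{n+2}(k-1)\big]\\&+(1-2\gamma)\big[Y_n(k)-h_{n+2}(k)\big].\end{aligned}$$

Finally,

$$h_{n+1}(k+1)+h_{n+2}(k-1)-2h_{n+2}(k)=b_{n+1}-b_{n+k+1}\ge0,$$

and (2.2) follows. Thus Lemma 2.4 applies.

**Step III:** We prove that if $N\ge1$ and $L\ge2/\gamma$ are integers with $\delta_{N+L}\ge16R(L)$, then

$$D_{N+3L}\le\tfrac18D_N+b_N+3\gamma^{-1/2}R(L). \tag{3.5}$$

Let $m=\lfloor\sqrt{\gamma L/2}\rfloor$ and $t=\psi^{-1}(L^{-1/2})$. Then $m\ge\sqrt{\gamma L/8}$ and $\psi(t)/t=1/(LR(L))$.

Suppose that $z_n(m)>\max\{t,mD_N/16\}$ for all $n$ with $N\le n<N+L$. For these $n$,

$$\delta_n\psi(z_n(m))\ge16R(L)\frac{\psi(t)}t\,z_n(m)>\frac{mD_N}L.$$

Summing (3.3) gives $Y_N(m)>mD_N$, contrary to (3.4). Hence some such $n$ has $z_n(m)\le t+mD_N/16$, and so

$$Y_{N+L}(m)\le Y_n(m)\le t+\frac{mD_N}{16}+mb_N.$$

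Apply Lemma 2.4 at the index $N+L$ with $l=L$. Since $2\gamma L/m^2\ge4$ and $\frac\pi2e^{-4}<\frac1{16}$,

$$D_{N+3L}\le\frac tm+\frac{D_N}{16}+b_N+\frac{D_N}{16}.$$

As $t/m\le3\gamma^{-1/2}R(L)$, this proves (3.5).

**Step IV:** Choose an integer $L_0\ge2/\gamma$ such that $\delta_n\ge32R(n)$ for $n\ge L_0$. For $L\ge L_0$, (2.1) gives $\delta_{2L}\ge16R(L)$. Using (3.5) with $N=L$, together with $\delta_L\le4\delta_{4L}$, we obtain

$$\frac{D_{4L}}{\delta_{4L}}\le\frac12\frac{D_L}{\delta_L}+4\Big(\frac M\tau+\gamma^{-1/2}\Big).$$

So $D_L/\delta_L$ is bounded along $L=4^jL_0$. For $L\le n\le4L$ we have $D_n/\delta_n\le4D_L/\delta_L$. Hence $\|x_{n+1}-x_n\|\le D_n=O(\delta_n)$.

By (1.3), the vector $x_{n+1}-x_n$ differs from $\beta(Uw_n-x_n)$ by at most $M\delta_n$ in norm. Consequently

$$\|x_n-Ux_n\|\le\frac{\|x_{n+1}-x_n\|+M\delta_n}\beta+\theta\|x_n-x_{n-1}\|. \tag{3.6}$$

Since $\delta_{n-1}\le2\delta_n$, the estimate follows. The particular choice of $\delta_n$ is admissible by (2.1). ∎

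The gauge is often unknown. We now let the algorithm find the right $\delta_n$ itself. Put $\Delta_j=2^{-j}\bar\delta$ for $j\ge0$, and $n_0=1$.

**On-line rule.** Use $\delta_n=\Delta_j$ for $n_j\le n<n_{j+1}$, where $n_{j+1}$ is the first index $n\ge n_j+2^j$ at which

$$\max\{\|x_n-x_{n-1}\|,\|w_n-w_{n-1}\|\}\le\Delta_j. \tag{3.7}$$

The test involves only points that are computed before $\delta_n$ is needed.

**Theorem 3.2.** *Assume (A), with $\{\delta_n\}$ given by the on-line rule. Then every $n_j$ is finite, (C3) holds, and*

$$\|x_n-x_{n-1}\|+\|x_n-Ux_n\|\le K_0R(n)\qquad\text{for all }n\ge1,$$

*where $K_0$ depends only on $\theta,\beta,\bar\delta$ and $M$. In particular, the residual is $o(n^{-1/2})$ for every Meir-Keeler contraction on $C$.*

*Proof.* Let $K=2+M/\bar\delta$, and choose an integer $J\ge1$ with $8^J\ge2K$. Define $\ell_j>0$ by $R(\ell_j)=\gamma\Delta_j/16$. By (2.1),

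$$\ell_{j+1}\ge2\ell_j,\qquad\ell_j\ge32\cdot2^j/\gamma. \tag{3.8}$$

Suppose that $n_j$ is finite. Consider the auxiliary run of (1.3) in which $\delta_n$ is kept equal to $\Delta_j$ for all $n\ge n_j$. It satisfies (A), and its points $x_n,w_n$ agree with those of the actual run for $n\le n_{j+1}$. In the auxiliary run, $b_n=0$ and $D_n=z_n(1)$ for $n\ge n_j$. Moreover,

$$D_{n_j}\le K\Delta_j.$$

For $j=0$ this holds because $z_1(1)\le M$. For $j\ge1$, (3.3) and (3.7) give $D_{n_j}\le D_{n_j-1}\le\Delta_{j-1}+M\Delta_j/\tau\le K\Delta_j$.

Take $L=\lceil\ell_j\rceil$. Then $L\ge2/\gamma$ and $16R(L)\le\Delta_j$. So (3.5) yields $D_{N+3L}\le\frac18D_N+\frac3{16}\Delta_j$ for every $N\ge n_j$. After $J$ applications,

$$D_{n_j+3JL}\le\big(8^{-J}K+\tfrac3{14}\big)\Delta_j\le\Delta_j.$$

Thus the auxiliary run satisfies (3.7) at $n=n_j+3JL+1$, and this index exceeds $n_j+2^j$. Hence $n_{j+1}$ is finite and $n_{j+1}-n_j\le8J\ell_j$.

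It follows that $\delta_n\to0$. Each block contributes at least $\bar\delta$ to $\sum\delta_n$, so (C3) holds.

Now let $n_j\le n<n_{j+1}$. By (3.8), $n\le8J(\ell_0+\dots+\ell_j)\le16J\ell_j$. Then (2.1) gives

$$R(n)\ge\frac{R(\ell_j)}{16J}=\frac{\gamma\delta_n}{256J}.$$

We also have $\|x_{n+1}-x_n\|\le K\delta_n$ and $\|x_n-x_{n-1}\|\le K\delta_n$. For $n=n_j$ the latter follows from (3.7), or from $x_0=x_1$ if $j=0$. The estimate now follows from (3.6). The last assertion follows from Lemma 2.2 and (2.1). ∎

The next result shows that the order $R(n)$ cannot be improved. The problem is fixed before the parameters are chosen, so the result covers every on-line rule, even one that knows the problem completely.

**Theorem 3.3.** *Let $\psi$ be a gauge with $\psi'(0)=0$, and let $\mu\in[0,1)$. There are a Hilbert space $H$, a maximal monotone operator $T$ with $T^{-1}(0)=\{0\}$, a mapping $f:H\to H$ with gauge $\psi$, and a point $x_0=x_1$ with the following property. Let $U=(I+T)^{-1}$. For all nonnegative sequences $\alpha_n,\beta_n,\delta_n,\theta_n$ with $\alpha_n+\beta_n+\delta_n=1$ and $\beta_n\theta_n\le\mu$, the iterates (1.3) satisfy*

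$$\|x_n-Ux_n\|>\frac{(1-\mu)^3}{5100}R(n)\qquad\text{for infinitely many }n.$$

*The point $x_1$ lies in a convex set of diameter at most $2$ that is invariant under $U$ and $f$.*

*Proof.* Let $c_0$ and $C_0$ be as in Lemma 2.5.

**Step I:** We select the scales. The function $\chi(t)=\psi(t)/t$ is continuous, positive and nondecreasing, and it tends to $0$ as $t\to0$. So there are an index $l_0\ge1$ and numbers $a_l\in(0,1]$, $l\ge l_0$, decreasing to $0$, with $\chi(a_l)=4^{-l}$. Put $N_l=\psi(a_l)^{-2}=16^la_l^{-2}$. Then

$$R(N_l)=\frac{a_l}{\sqrt{N_l}},\qquad N_lR(N_l)=4^l.$$

For $l>l_0$ let

$$g_l=\log\frac{N_l}{N_{l-1}}=2\log\frac{4a_{l-1}}{a_l}.$$

Since $2^lg_l\to\infty$, infinitely many indices $j$ satisfy $2^lg_l\le2^jg_j$ for all $l_0<l\le j$. For such $j$, (2.1) gives

$$\int_{N_{l_0}}^{N_j}R(u)\,du\le\sum_{l_0<l\le j}4^lg_l\le2\cdot4^jg_j. \tag{3.9}$$

Choose such indices $j_1<j_2<\cdots$ and put

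$$r_k=\tfrac14a_{j_k-1},\qquad\chi_k=3\chi(4r_k)=12\cdot4^{-j_k},\qquad\varphi_k=(C_0N_{j_k})^{-1/2}.$$

By passing to a subsequence, we may assume that $r_{k+1}\le r_k/2$, $\chi_k\le c_0$ and $\varphi_k\le c_0$ for all $k$.

**Step II:** We construct the problem. Regard $H=\mathbb R\times\ell^2(\mathbb C)$ as a real Hilbert space, with points $(s,\zeta)$, $\zeta=(\zeta^k)$. Let $T$ be the product of the normal cone of $\{0\}\subset\mathbb R$ and the bounded skew operator $\zeta\mapsto(\mathrm i\varphi_k\zeta^k)$. Then $T$ is maximal monotone, $T^{-1}(0)=\{0\}$, and

$$U(s,\zeta)=\big(0,(q_k\zeta^k)_k\big),\qquad q_k=(1+\mathrm i\varphi_k)^{-1}.$$

Let $B=\{\zeta:|\zeta^k|\le r_k\text{ for all }k\}$. The metric projection $P_B$ acts on each coordinate separately. Define

$$f(s,\zeta)=\Big(1,\big((1-\chi_k)(P_B\zeta)^k\big)_k\Big),\qquad x_0=x_1=\big(0,(r_k/3)_k\big).$$

The set $[0,1]\times B$ contains $x_1$, has diameter less than $2$, and is invariant under $U$ and $f$.

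To verify (1.4), take $\zeta,\xi\in B$ with $t=\|\zeta-\xi\|>0$. The coordinates with $4r_k<t$ contribute at most $4\cdot\frac43(t/4)^2=t^2/3$ to $t^2$. On all other coordinates, $\chi_k\ge3\chi(t)$. Therefore

$$\sum_k(1-\chi_k)^2|\zeta^k-\xi^k|^2\le t^2-3\chi(t)\cdot\tfrac23t^2\le(t-\psi(t))^2.$$

Since $P_B$ is nonexpansive and $t-\psi(t)$ is nondecreasing, $f$ has gauge $\psi$ on $H$.

**Step III:** We estimate the residual. Write $x_n=(s_n,\zeta_n)$ and put $\eta=1/(150C_0)=(1-\mu)^3/5100$. Suppose that

$$\|x_n-Ux_n\|\le\eta R(n)\qquad\text{for all }n\ge n_*, \tag{3.10}$$

where we may take $n_*\ge N_{l_0}$. The first coordinate satisfies $s_{n+1}=\alpha_ns_n+\delta_n\ge\delta_n$, and $\|x_{n+1}-Ux_{n+1}\|\ge s_{n+1}$. Hence $\delta_n\le\eta R(n+1)$ for $n\ge n_*$.

Take $k$ large and write $j=j_k$, $n=\lfloor N_j\rfloor$. By (3.9),

$$C_0\chi_k\sum_{l<n}\delta_l\le C_0\chi_kn_*+24C_0\eta g_j\le o(1)+\tfrac12g_j\qquad(k\to\infty). \tag{3.11}$$

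As long as it has modulus at most $r_k$, the coordinate $\zeta^k_l$ obeys (2.3) with $q=q_k$, $\mu_l=\beta_l\theta_l$ and $d_l=\delta_l\chi_k$. By Lemma 2.5, the solution of that linear recursion has modulus at most $er_k/3<r_k$ for $l\le n$. It therefore coincides with $\zeta_l^k$ up to the index $n$. The lower bound in Lemma 2.5, together with (3.11) and $e^{-g_j/2}=a_j/(16r_k)$, gives

$$|\zeta_n^k|\ge(1-o(1))\frac{r_k}{3e}e^{-g_j/2}=(1-o(1))\frac{a_j}{48e}.$$

Now $|1-q_k|/\varphi_k\to1$, and $R(n)/R(N_j)\to1$ by (2.1). Thus

$$\|x_n-Ux_n\|\ge|1-q_k|\,|\zeta_n^k|\ge(1-o(1))\frac{R(n)}{48e\sqrt{C_0}}.$$

Since $48e\sqrt{C_0}<150C_0$, this contradicts (3.10). ∎

Without averaging, the attainable rate can be much worse.

**Proposition 3.4.** *Let $\psi$ be a gauge with $\psi(t)=ct^{1+p}$ near $0$, where $c,p>0$. There are a linear nonexpansive mapping $U$ on $\mathbb R^2$, a mapping $f$ with gauge $\psi$, and a starting point such that no $\{\delta_n\}\subset[0,1]$ in (1.2) gives $\|x_n-Ux_n\|=o(n^{-1/(1+p)})$.*

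*Proof.* Let $G(\zeta)=\frac12\operatorname{sgn}(\zeta)\psi(2|\zeta|)$. This function is $\frac12$-Lipschitz, and convexity gives $G(\zeta)-G(\xi)\ge\psi(\zeta-\xi)$ for $\zeta>\xi$. Hence $f(s,\zeta)=(1,G(\zeta)-\zeta)$ has gauge $\psi$.

Take $U(s,\zeta)=(0,-\zeta)$ and $x_1=(0,1)$. Write $x_n=(s_n,\zeta_n)$ and $t_n=2|\zeta_n|$. Then

$$s_{n+1}=\delta_n,\qquad t_{n+1}=t_n-\delta_n\psi(t_n)>0,\qquad\|x_n-Ux_n\|\ge\max\{s_n,t_n\}.$$

If the residual were $o(n^{-1/(1+p)})$, then $\delta_n\psi(t_n)/t_n=c\delta_nt_n^p=o(1/n)$. This would give $\log t_n\ge-o(\log n)$, a contradiction. ∎

**Remark 3.5.** Theorem 3.3 covers all the parameters allowed in [11]. Together with Theorem 3.2, it determines the rate up to constants that do not depend on $\psi$. Since $nR(n)\to\infty$ when $\psi'(0)=0$, the rate $O(1/n)$ is lost for every such gauge.

The lower bound concerns estimates for (1.3) that hold at all large $n$. It does not address parameters tuned to one terminal index, or other algorithms.

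## 4. Application and examples

**4.1. Application to monotone inclusions.** The parameters that give the optimal residual also give strong convergence. Below, $P_\Gamma$ is the metric projection onto $\Gamma$.

**Theorem 4.1.** *Let $H,S,T,\lambda,U$ be as in (1.1), with $\Gamma\ne\emptyset$, and let $f:H\to H$ have gauge $\psi$. Let $x_0=x_1\in H$ and choose the parameters as in (A), with either $\delta_n=\min\{\bar\delta,32R(n)\}$ or the on-line rule. Then $\{x_n\}$ converges strongly to the unique point $\bar x$ with $\bar x=P_\Gamma f(\bar x)$, and*

$$\|x_n-Ux_n\|+\operatorname{dist}\big(0,(S+T)Uw_n\big)=O(R(n)).$$

*Proof.* The mapping $P_\Gamma\circ f$ has gauge $\psi$, so $\bar x$ exists and is unique. Let $C$ be the closed ball with center $\bar x$ and radius

$$\varrho=\max\{\|x_1-\bar x\|,\ \psi^{-1}(\|f(\bar x)-\bar x\|)\}.$$

It is invariant under $U$. It is also invariant under $f$, since $\|f(x)-\bar x\|\le\varrho-\psi(\varrho)+\|f(\bar x)-\bar x\|\le\varrho$ for $x\in C$. So Theorem 3.1 or Theorem 3.2 applies, and (C3) holds in both cases.

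With $y_n=Uw_n$ we have

$$\lambda^{-1}\big[(I-\lambda S)w_n-(I-\lambda S)y_n\big]\in(S+T)y_n.$$

As $I-\lambda S$ is nonexpansive, this vector has norm at most $\lambda^{-1}(\|x_n-Ux_n\|+2\theta\|x_n-x_{n-1}\|)$. The rate follows.

By the demiclosedness principle [3], every weak cluster point of $\{x_n\}$ lies in $\Gamma$. Hence $\limsup\langle f(\bar x)-\bar x,x_n-\bar x\rangle\le0$. Put $Z_n=\max\{\|x_n-\bar x\|,\|w_n-\bar x\|\}$ and $\epsilon_n=\delta_n/\tau$. Using $v_n-x_n\to0$, we obtain

$$\begin{aligned}\|v_n-\bar x\|^2&\le(1-\epsilon_n)^2Z_n^2+2\epsilon_n\langle f(x_n)-\bar x,v_n-\bar x\rangle\\&\le Z_n^2-2\epsilon_nZ_n\psi(Z_n)+\epsilon_ne_n,\end{aligned}$$

where $0\le e_n\to0$. Then (3.1) gives

$$Z_{n+1}^2\le Z_n^2-2\delta_nZ_n\psi(Z_n)+\delta_ne_n/\tau.$$

Fix $r>0$ and put $c=\psi(r)/r$. Since $Z\psi(Z)\ge c(Z^2-r^2)$ for all $Z\ge0$, the numbers $a_n=\max\{Z_n^2-r^2,0\}$ satisfy

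$$a_{n+1}\le(1-2c\delta_n)a_n+\delta_ne_n/\tau.$$

Lemma 2.3 gives $\limsup Z_n\le r$. As $r$ is arbitrary, $x_n\to\bar x$. ∎

**4.2. Examples.** The first example shows that gauges with $\psi'(0)=0$ arise from ordinary selection criteria.

**Example 4.2.** Let $H=\mathbb R^d$ and $p>0$. Define $h$ by $h(0)=h'(0)=0$ and $h''(s)=\min\{|s|^p,1\}$, and put $\Phi(x)=\sum_{j=1}^dh(x^j)$. On $[-1,1]^d$, $\Phi$ is a multiple of $\|x\|_{p+2}^{p+2}$. The mapping $f=I-\nabla\Phi$ is not a Banach contraction, because $f'(0)=I$.

For $a>b$ we have $2h'\big(\frac{a-b}2\big)\le h'(a)-h'(b)\le a-b$. If $t=\|x-y\|$, then some coordinate of $x-y$ has modulus at least $t/\sqrt d$. Hence

$$\|f(x)-f(y)\|^2\le t^2-\langle\nabla\Phi(x)-\nabla\Phi(y),x-y\rangle\le t^2-2t\psi(t),$$

where $\psi(t)=d^{-1/2}h'\big(t/(2\sqrt d)\big)$. This is a gauge of $f$, of order $t^{1+p}$ near $0$.

By Theorem 4.1, the iterates converge to the minimizer of $\Phi$ on $\Gamma$ with residual $O(n^{-(p+2)/(2p+2)})$. That minimizer is the solution of least $\ell_{p+2}$-norm whenever it lies in $(-1,1)^d$.

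**Example 4.3.** Table 1 lists the order of $R(n)$ for several gauges. Theorem 3.3 applies to every row except the first.

Table 1. Order of the residual for Algorithm (1.3).

| Order of $\psi(t)$ near $0$ | Order of $R(n)$ |
|---|---|
| $t$ | $n^{-1}$ |
| $t/\log(1/t)$ | $n^{-1}\log n$ |
| $t^2$ | $n^{-3/4}$ |
| $t^3$ | $n^{-2/3}$ |
| $t^{1+p}$, $p>0$ | $n^{-(p+2)/(2p+2)}$ |
| $e^{-1/t}$ | $n^{-1/2}/\log n$ |

## 5. Conclusion

We determined the optimal order of the residual of the inertial viscosity algorithm (1.3) in terms of the gauge of its Meir-Keeler contraction. The main points are as follows.

(i) Under (A), the rate $n^{-1/2}\psi^{-1}(n^{-1/2})$ is attained in every normed space. It recovers the order $1/n$ of [17] for Banach contractions, and it is $o(n^{-1/2})$ for every gauge.

(ii) An on-line choice of $\delta_n$ attains this rate without knowledge of the gauge. In Hilbert spaces it also gives strong convergence to the viscosity solution of a solvable inclusion (1.1), without assuming (C1).

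(iii) For gauges with $\psi'(0)=0$, no choice of parameters with $\sup\beta_n\theta_n<1$ improves the order. Inertia in this range cannot recover the loss caused by the generalized contraction.
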